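\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Lap}{\triangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\alpha}
\newcommand{\ipL}[2]{\langle #1,#2\rangle}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
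\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\bu}{\mathbf u}
\newcommand{\ty}{\tilde y}

\title{Least Overshoot of One-Wall Feedback\\
for Linearized Navier--Stokes 2D Channel\\ at High Reynolds Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the order of the least overshoot with which the linearized 2-D Poiseuille flow in
a periodic channel can be made to decay at a fixed rate by the two velocity components of
one wall. As $Re\to\infty$ it is $\exp(\Theta(Re^{1/2}))$, the same order as for the heat
equation. A static feedback attains this order, and no control improves on it. The
Fredholm backstepping design of Krstic (2026) has the same plant and actuators and leaves
its overshoot unquantified. We prove that this overshoot is at least $\exp(c\,Re)$.
Narrowing the band of actuated wavenumbers cannot bring it below $\exp(c\,Re^{3/4})$: that
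bound holds for every static wavenumber-by-wavenumber feedback which achieves the rate and
gives the actuated wavenumbers a real spectrum, as a Stokes target does. The upper bound
rests on a quantitative Hautus test for the Orr--Sommerfeld operator. It shows that the
wall reaches the slow modes of wavenumber $\alpha$ without paying the factor
$\exp(c\sqrt{\alpha Re})$ associated with diffusion across the shear.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem}
A rapid stabilization theorem ends in an estimate
\begin{equation}\label{eq:decay}
\|\bu(t)\|_{L^2}\le\cC\,e^{-\omega t}\,\|\bu(0)\|_{L^2},\qquad t\ge0,
\end{equation}
in which the rate $\omega$ is chosen and the overshoot $\cC$ is paid. For the linearized
Poiseuille flow, stabilizing wall feedback has been obtained by Volterra backstepping
\cite{VK07} and by spectral methods \cite{Barbu07,Mun12}. Riccati methods treat bounded
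domains \cite{Ray06}. Krstic \cite{K26} reaches every $\omega$ at every Reynolds number by
a Fredholm transformation onto a shifted Stokes system, and that design has since been
carried to two-fluid channels \cite{K26b,KM26}. The constant $\cC$ is not estimated in
\cite{K26}. The computation reported there finds a condition number near $10^7$ and
ascribes it to the plant. We ask how large $\cC$ is for the design, and how small any
design can make it.

Quantitative results on the overshoot mostly fix the plant and let $\omega$ vary. Xiang
\cite{Xiang} obtains $e^{C\sqrt\omega}$ for the Navier--Stokes equations about rest, with
interior control. Fredholm transformations for self-adjoint and skew-adjoint plants are
estimated in \cite{GHMXZ}, linear-quadratic feedback for parabolic equations in
\cite{XXZ}, and the optimal constant for matrices in \cite{QW}. The cost of control at
vanishing viscosity has been studied for scalar transport equations \cite{CG05,LL}. We know
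of no earlier determination of the order in $Re$ of the least overshoot for the 2-D channel.

The scalar theory suggests the wrong answer. A passive scalar in a parabolic flow has modes
at the centerline whose size at the wall is $\exp(-c\sqrt{\alpha Re})$ at wavenumber
$\alpha$; see \cite{BHHR} for their role in control. They decay more slowly than
$e^{-\omega t}$ up to $\alpha\sim\sqrt{\omega Re}$, which points to an overshoot
$\exp(c\,Re^{3/4})$. A fluid, however, also has a pressure, whose influence falls off only
like $e^{-\alpha\cdot\text{distance}}$. Most of this paper is the proof that no slow mode
escapes that influence.

\subsection{Contributions}
In this summary the rate and the period are fixed and $Re\to\infty$.
\begin{enumerate}
\item \emph{The least overshoot is $\exp(\Theta(Re^{1/2}))$.} The upper bound is attained
in the class used in \cite{K26}: static, bounded feedback of the two velocity components
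of one wall. The lower bound holds for all controls, and persists if the second wall is
actuated too (Theorem \ref{thm:least}).
\item \emph{A Stokes target cannot attain it.} The design of \cite[Theorem~1]{K26} has
overshoot at least $\exp(c\,Re)$, whatever its parameters. Every static modal feedback that
achieves the rate with real spectrum at the wavenumbers it actuates has overshoot at least
$\exp(c\,Re^{3/4})$ (Theorem \ref{thm:real}).
\item \emph{Two-input controllability, with a constant.} In \cite{K26} an adjoint
eigenfunction is visible at the wall because its Cauchy data cannot all vanish there.
Gronwall's inequality turns this into an estimate that loses $\exp(C\,Re^{3/4})$ at the
shortest slow waves. We reduce the loss to $\exp(C\,Re^{1/2})$ (Theorem \ref{thm:hautus}).
\end{enumerate}

\subsection{The argument in matrix language}
For a pair $(A,B)$, the Hautus test asks that $[\lambda-A,\ B]$ have full row rank. A
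bound on the overshoot needs more, namely a right inverse of controlled size that is
analytic in $\lambda$. Here the matrix has in effect $O(\sqrt{Re})$ rows, so a bound on its
least singular value is not enough, and the product of the others must be bounded as well.
Table \ref{tab:map} lists the steps.

\begin{table}[ht]
\centering\small
\caption{The steps of the paper and their matrix counterparts.}\label{tab:map}
\begin{tabular}{p{0.25\textwidth}p{0.50\textwidth}p{0.16\textwidth}}
\hline
\textbf{Step}&\textbf{Matrix counterpart}&\textbf{Location}\\ \hline
Reach of the wall&Least singular value of $[\lambda-A,\ B]$&Theorem \ref{thm:hautus}\\
Few bad directions&Product of the other singular values&Lemma \ref{lem:sv}\\
Cost of the rate&Analytic right inverse from the maximal minors&Proposition \ref{prop:cost}\\
Static feedback&Riccati equation, then removal of integrators&Section \ref{sec:static}\\
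Price of the target&Return difference at two conjugate points&Section \ref{sec:real}\\ \hline
\end{tabular}
\end{table}

Several tools are borrowed. Testing an overdetermined eigenfunction through its entire
Fourier--Laplace transform is Rosier's method \cite{Rosier}, made quantitative for KdV in
\cite{KX}. That the nonlocal term drops out of the enstrophy balance for the parabolic
profile is used in \cite{CEW}. The passage from a matrix to its minors in the corona
theorem is due to Fuhrmann \cite{Fuhrmann}. The lower bounds by subharmonicity and by
determinants are in the spirit of Bode's sensitivity integral.

\section{Linearized channel flow and its wall feedbacks}\label{sec:model}

In $(\mathbb R/L\mathbb Z)\times(-1,1)$, with $U=1-y^2$, $\nu=1/Re$ and periodic pressure,
the perturbation $\bu=(u_1,u_2)$ obeys
\begin{equation}\label{eq:lin}
\bu_t+U\bu_x+(U'u_2,0)+\nabla p=\nu\nabla^2\bu,\qquad\nabla\cdot\bu=0 .
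\end{equation}
The lower wall is at rest, and both components of $\bu$ at $y=1$ are inputs. This is the
plant of \cite{K26} in half-height units: the Reynolds number, rate and wavenumber $k$ of
that paper are our $2Re$, $2\omega$ and $\alpha/\pi$. We write $\ty=y+1$. The letter $C$
denotes large absolute constants, which may change from line to line.

The wavenumbers $\alpha\in(2\pi/L)\mathbb Z$ decouple. At $\alpha=0$ the streamwise
velocity solves $u_t=\nu u_{yy}$. Negative wavenumbers are conjugate to positive ones, so
let $\alpha>0$ and $\bu=(\psi',-i\alpha\psi)e^{i\alpha x}$. Then
\begin{equation}\label{eq:OS}
\Lap\psi_t=\cL\psi,\qquad\cL\coloneqq\nu\Lap^2-i\alpha U\Lap-2i\alpha,\qquad
\Lap\coloneqq\partial_y^2-\alpha^2 .
\end{equation}
Let $\ipL\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(-1,1)$. The kinetic energy is given by
$\ip\psi v\coloneqq\ipL{\psi'}{v'}+\alpha^2\ipL\psi v$, which we use on
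\[
\cX\coloneqq\{\psi\in H^1:\psi(-1)=0\}\qquad\text{and}\qquad\cH\coloneqq H^1_0 .
\]
With $\Lap^{-1}$ the Dirichlet inverse, $\mathbb P\coloneqq\Lap^{-1}\Lap$ is the orthogonal
projection of $\cX$ onto $\cH$. Its kernel is spanned by the potential flow
$\ell\coloneqq\sinh(\alpha\ty)/\sinh2\alpha$.

The plant is $A\coloneqq\Lap^{-1}\cL=S+N$ on $\mathcal D\coloneqq H^3\cap H^2_0$. The Stokes
operator $S\coloneqq\nu\Lap^{-1}\Lap^2$ is self-adjoint on $\cH$ with compact resolvent and
form $-\nu\ipL{\Lap\psi}{\Lap v}$ on $H^2_0$ \cite[Section~4.1]{K26}. Integration by parts
gives
\begin{equation}\label{eq:N}
\ip{N\psi}v=-i\alpha\int U(\psi'\bar v'+\alpha^2\psi\bar v)+i\alpha\int U'\psi\bar v',
\end{equation}
so $\|N\|\le\alpha+2$ and $\Rea\ip{N\psi}\psi\le\|\psi\|_\alpha^2$. Since $H^2_0$ has
codimension two in $H^2\cap H^1_0$, the min--max principle places the eigenvalues of $S$ at
\begin{equation}\label{eq:stokes}
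\lambda_n=-\nu(\alpha^2+\sigma_n^2),\qquad n\pi/2\le\sigma_n\le(n+2)\pi/2,\qquad n\ge1 .
\end{equation}

\begin{definition}[Wall feedback]\label{def:fb}
A wall feedback at $\alpha\ne0$ is a pair $F=(F_1,F_2)$ of bounded linear functionals on
$\cX$, with $F_1[\ell]\ne1$, for which the following operator $A_F$ generates a strongly
continuous semigroup on $\cX_F\coloneqq\{\psi\in\cX:\psi(1)=F_1[\psi]\}$. Its domain is
\[
\{\psi\in H^3\cap\cX_F:\ \psi'(-1)=0,\ \psi'(1)=F_2[\psi]\},
\]
and $A_F\psi$ is the element of $\cX_F$ with $\Lap A_F\psi=\cL\psi$. The wavenumber is
\emph{actuated} if $A_F\ne A$. A wall feedback for the channel consists of such a pair at
each $\alpha\ne0$ and a law $u(1)=F_0[u]$, bounded on $L^2$, at $\alpha=0$. Its
\emph{overshoot} at rate $\omega$ is the least $\cC$ for which \eqref{eq:decay} holds on
the sum of the modal state spaces.
\end{definition}

The controller of \cite[Theorem~1]{K26} is of this form. It actuates every wavenumber with
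$|\alpha|<16\pi Re$, and at each nonzero actuated wavenumber $A_F=T^{-1}(S-q)T$ with $q>0$.

\section{Controller and main results}\label{sec:main}

\subsection{Controller and least overshoot}

Given $\omega>0$, put
\[
\gamma\coloneqq1+\omega,\qquad\mu\coloneqq\sqrt{\gamma Re}.
\]
Only the band $|\alpha|<\mu$ is actuated. For $\beta\in\mathbb C^2$ let $\ell_\beta$ be the
cubic with $\ell_\beta(-1)=\ell_\beta'(-1)=0$ and
$(\ell_\beta(1),\ell_\beta'(1))=\mu^{-4}\beta$. In the variable $z=(\psi-\ell_\beta,\beta)$,
with input $\dot\beta$, equation \eqref{eq:OS} reads $\dot z=\cA z+\cB\dot\beta$ on
$\cH\times\mathbb C^2$, where
\begin{equation}\label{eq:AB}
\cA\coloneqq\begin{pmatrix}A&E\\0&0\end{pmatrix},\qquad
\cB\coloneqq\begin{pmatrix}-D\\I\end{pmatrix},\qquad
E\beta\coloneqq\Lap^{-1}\cL\ell_\beta,\qquad D\beta\coloneqq\mathbb P\ell_\beta .
\end{equation}
Let $\cP$ be the least nonnegative solution of
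\begin{equation}\label{eq:ARE}
(\cA+\gamma)^*\cP+\cP(\cA+\gamma)-\cP\cB\cB^*\cP+I=0 .
\end{equation}
For $0<\alpha<\mu$ the controller is the static law
\begin{equation}\label{eq:law}
F[\psi]\coloneqq-\mu^{-4}(\cB^*\cQ\cB)^{-1}\cB^*\cQ\,(\mathbb P\psi,0),\qquad
\cQ\coloneqq I+8\gamma\cP .
\end{equation}
At $-\alpha$ we use the conjugate law, so real fields receive real controls. At $\alpha=0$
we use, as \cite{K26} does, Volterra backstepping for the heat equation, with damping
$\gamma$.

\begin{theorem}[Least overshoot]\label{thm:least}
There is an absolute constant $C$ such that the following hold for all $L,\omega>0$.
\begin{enumerate}
\item[(i)] If $Re\ge e^{C(1+\omega)}$, the controller above is a well-defined wall feedback.
Its overshoot at rate $\omega$ and the norms of its functionals are at most
$\exp\big(C\sqrt{(1+\omega)Re}\big)$.
\item[(ii)] If $\omega Re\ge C$, there is an initial field, independent of $x$, from which
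no solution satisfies \eqref{eq:decay} with $\cC<\exp\big(\sqrt{\omega Re}/C\big)$, whatever
the velocity of the upper wall. In particular no wall feedback has a smaller overshoot.
\item[(iii)] If $Re\ge Re_0(\omega,L)$, there is an initial field of zero streamwise mean for
which the bound in {\rm(ii)} holds whatever the velocities of both walls.
\end{enumerate}
\end{theorem}

At $\alpha\ne0$ the proof of (i) bounds $\psi(t)$ in terms of $\|\mathbb P\psi(0)\|_\alpha$
alone. The estimate therefore gains nothing from the potential flow that the condition
$\psi(1)=F_1[\psi]$ forces into the initial field.

\subsection{What the Stokes target costs}

\begin{theorem}[Overshoot under a real spectrum]\label{thm:real}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(i)] If $C\le\alpha\le Re$ and $F$ is a wall feedback with
$\sigma(A_F)\subset\mathbb R$, then
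\[
\sup_{t\ge0}\|e^{tA_F}\|\ge\exp\big(\sqrt{\alpha Re}/C\big).
\]
\item[(ii)] Let $Re\ge Re_0(\omega,L)$. A wall feedback for the channel with real spectrum at
each actuated wavenumber has overshoot at least $\exp(\omega^{1/4}Re^{3/4}/C)$ at rate
$\omega$.
\item[(iii)] Let $Re\ge Re_0(L)$. For every rate and all admissible design parameters, the
controller of \cite[Theorem~1]{K26} has overshoot at least $\exp(Re/C)$. The largest of its
condition numbers $\|T\|\|T^{-1}\|$ obeys the same bound.
\end{enumerate}
\end{theorem}

The simulation in \cite{K26} moves only part of the spectrum, at five wavenumbers. Theorem
\ref{thm:real} does not apply to that variant.

\subsection{Why one wall reaches every slow mode}

Let $\cL^t\zeta\coloneqq\nu\Lap^2\zeta-i\alpha\Lap(U\zeta)-2i\alpha\zeta$ and
$A^t\coloneqq\Lap^{-1}\cL^t$ on $\mathcal D$, so that $A^*\bar\zeta=\overline{A^t\zeta}$. For
$\zeta\in\mathcal D$ and $\lambda\in\mathbb C$ put
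\begin{equation}\label{eq:xi}
f\coloneqq(\lambda-A^t)\zeta,\qquad m\coloneqq\lambda+i\alpha U,\qquad
\xi\coloneqq\nu\Lap\zeta-m\zeta+f;\qquad\text{then}\quad\Lap\xi=2i\alpha\zeta .
\end{equation}
For an eigenfunction, $\xi(1)=\nu\zeta''(1)$ and $\xi'(1)=\nu\zeta'''(1)$ are the
coefficients of the tangential and normal inputs.

\begin{theorem}[Quantitative Hautus test]\label{thm:hautus}
There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:standing}
Re\ge e^{C\gamma},\qquad0<\alpha\le\mu,\qquad\Rea\lambda\ge-\gamma,
\end{equation}
then every $\zeta\in\mathcal D$ satisfies
\[
\|\zeta\|_\alpha\le e^{C\mu}\Big(\|f\|_\alpha+\frac{|\xi(1)|+|\xi'(1)|}{1+|\lambda|}\Big).
\]
\end{theorem}

Section \ref{sec:hautus} proves Theorem \ref{thm:hautus}, and Section \ref{sec:design}
deduces Theorem \ref{thm:least}(i). Section \ref{sec:lower} proves the lower bounds and
uses neither result. Three supporting lemmas are proved in Appendix \ref{app}.

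\section{Quantitative controllability from one wall}\label{sec:hautus}

In this section and the next, \eqref{eq:standing} is assumed. Thus $\mu$ is large,
$\gamma\le\mu$ and $\nu\alpha^2\le\gamma$. Long waves are handled by Gronwall's inequality.
For short waves we suppose that an approximate adjoint mode is nearly invisible at the
upper wall. We show that it must then be visible at the lower wall, and that this is
impossible, first at phase speeds away from zero and then at phase speeds near zero.

\subsection{Critical layers and long waves}\label{sec:long}

Write $\cE\coloneqq|\zeta'|^2+\alpha^2|\zeta|^2$. The weak form of \eqref{eq:xi} is
\begin{equation}\label{eq:weak}
\ip fv=\ip{m\zeta}v+\nu\ipL{\Lap\zeta}{\Lap v}-2i\alpha\ipL\zeta v,\qquad v\in H^2_0 .
\end{equation}

\begin{lemma}[Localization]\label{lem:loc}
If $\Rea\lambda\ge2\gamma$, then $\gamma\|\zeta\|_\alpha\le\|f\|_\alpha$. There is an absolute
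$M_0$ such that, if $\Rea\lambda\le2\gamma$ and
$\cI\coloneqq\{y\in[-1,1]:|\Ima m(y)|\le M_0\gamma\}$, then
\[
\|\zeta\|_\alpha\le C\Big(\int_\cI\cE\Big)^{1/2}+C\gamma^{-1}\|f\|_\alpha .
\]
\end{lemma}

This proves Theorem \ref{thm:hautus} unless $\Rea\lambda\le2\gamma$ and $\cI\ne\emptyset$,
which we now assume. Then $|\lambda|\le C\mu$. Normalize $\|\zeta'\|=1$, so that
$\|\zeta\|\le1$ and $\|\zeta\|_\alpha\le2\mu$. It remains to show that
\begin{equation}\label{eq:goal}
\epsilon\coloneqq\|f\|_\alpha+|\xi(1)|+|\xi'(1)|\ge e^{-C\mu}.
\end{equation}
By \eqref{eq:xi}, $\mathbf z\coloneqq(\zeta,\zeta'/\mu,\xi/\gamma,\xi'/(\gamma\mu))$ solves a
system
\begin{equation}\label{eq:sys}
\mathbf z'=\mu\big(\mathsf M\mathbf z-\gamma^{-1}f\mathbf e_2\big),\qquad
|\mathsf M|\le C(1+|m|/\gamma),\qquad|\mathsf M'|\le2\alpha .
\end{equation}
Let $M$ be a large absolute constant, fixed below. If $\alpha\le M\gamma$, then
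$|m|\le CM\gamma$ on $[-1,1]$. Gronwall's inequality from $y=1$ gives
$|\mathbf z|\le e^{CM\mu}\epsilon$, and \eqref{eq:goal} follows.

\subsection{Short waves: a second-order equation for the transform}\label{sec:laplace}

Let $\alpha\ge M\gamma$. Put $d\coloneqq10^{-3}$ and define
\[
R\coloneqq\sqrt{\alpha/\nu},\quad h\coloneqq R^{-2},\quad X\coloneqq K\mu,\quad
Y\coloneqq\tfrac14\sqrt d\,R,\quad c\coloneqq i(\lambda+\nu\alpha^2)/\alpha .
\]
We call $c$ the phase speed. The absolute constant $K$ is chosen large first, then $M$,
then the constant in \eqref{eq:standing}. Up to the end of Section \ref{sec:wall}, $C$ is
independent of $K$ and $M$. We have
\begin{equation}\label{eq:scales}
h\mu^2=\frac\gamma\alpha\le\frac1M,\qquad\sqrt M\mu\le R\le\mu^{3/2},\qquad
\Ima c\ge-h\mu^2,\qquad\dist(c,[0,1])\le\frac CM .
\end{equation}
In particular $X\le Y/10$, and each factor $e^{-R/C}$ below is smaller than $e^{-10X}$.
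\emph{Suppose, for a contradiction, that $\epsilon\le e^{-10X}$.}

With $\theta\coloneqq\xi/(i\alpha)$, the equations \eqref{eq:xi} become
\begin{equation}\label{eq:pair}
-ih\zeta''-(U-c)\zeta=\theta+if/\alpha,\qquad\theta''-\alpha^2\theta=2\zeta .
\end{equation}
Introduce the entire function $W$ and the data at the lower wall,
\[
W(s)\coloneqq\int_{-1}^1\zeta(y)e^{sy}\dd y,\qquad
a\coloneqq\theta'(-1),\quad b\coloneqq-\theta(-1),\quad p(s)\coloneqq a+bs .
\]
Since $\zeta$ is clamped, the transform takes $\zeta''$ to $s^2W$, and it takes $y^2\zeta$
to $W''$. Eliminating the transform of $\theta$ gives
\begin{equation}\label{eq:W}
W''-(Q+V)W=G\coloneqq\frac{e^{-s}p+\varrho}{s^2-\alpha^2},\qquad
Q\coloneqq1-c+ihs^2,\qquad V\coloneqq\frac2{s^2-\alpha^2}.
\end{equation}
Here $\varrho=-e^s(\theta'(1)-s\theta(1))+i\alpha^{-1}(s^2-\alpha^2)\int fe^{sy}\dd y$ is
entire, and
\begin{equation}\label{eq:err}
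|\varrho|+|\varrho''|\le e^{-9X+|\Rea s|}\qquad(|s|\le2R).
\end{equation}
Because $W$ is entire, \eqref{eq:W} implies
\begin{equation}\label{eq:interp}
2W+e^{-s}p+\varrho=0\qquad\text{at }s=\pm\alpha .
\end{equation}
We also note that $h|s|^2\le d/4$ for $|s|\le2Y$, and that, by partial fractions,
\begin{equation}\label{eq:pf}
|V|\le\frac2{\alpha\dist(s,\pm\alpha)},\qquad
\Big|\frac{p(s)}{s^2-\alpha^2}\Big|\le\frac{|a|+\alpha|b|}{\alpha\dist(s,\pm\alpha)} .
\end{equation}

\begin{lemma}[No mode is hidden from both walls]\label{lem:two}
$|a|+|b|\ge e^{-6\mu}$.
\end{lemma}

\begin{proof}
Suppose not. Pair the first equation in \eqref{eq:pair} with $\zeta$ and take imaginary
parts. The second equation gives
$\Ima\ipL\theta\zeta=\frac12\Ima[\theta\bar\theta']_{-1}^1$, so
$\big|h+\Ima c\,\|\zeta\|^2\big|\le Ce^{-6\mu}\le h/2$. Hence $\Ima c\le-h/2$ and, by
\eqref{eq:scales}, $\|\zeta\|^2\ge1/(2\mu^2)$. Since $\|\zeta'\|=1$, Plancherel's theorem
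gives
\begin{equation}\label{eq:mass}
\frac1{2\pi}\int_{|\eta|\le2\mu}|W(i\eta)|^2\dd\eta\ge\frac1{4\mu^2}.
\end{equation}
On the real axis, the sign of $\Ima c$ just found is coercive: $\Ima Q\ge h/2$. Put
$k\coloneqq e^{-s}p+\varrho$ and $W_1\coloneqq W+k/2$. Then $W_1(\pm\alpha)=0$ by
\eqref{eq:interp}, and
\[
W_1''-(Q+V)W_1=\tfrac12(k''-Qk).
\]
Multiply by $\overline{W_1}$, integrate over $(-\alpha,\alpha)$, where $V$ is real, and
take imaginary parts. This yields $\|W_1\|_{L^2(-\alpha,\alpha)}\le\mu^Ce^{-5\mu}$. The
equation on $[0,1]$ gives a bound of the same form for $W_1(0)$ and $W_1'(0)$. On
$[-2i\mu,2i\mu]$ we have $|Q+V|\le2$, so Gronwall's inequality loses at most $e^{3\mu}$.
Thus $|W|\le\mu^Ce^{-2\mu}$ there, contradicting \eqref{eq:mass}.
\end{proof}

\subsection{Phase speeds away from zero}

\begin{lemma}[Reflection argument]\label{lem:int}
The case $|c|>d$ is impossible.
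\end{lemma}

\begin{proof}
\emph{Step 1: the boundary layer makes $b$ small.} Let $\kappa^2=-ic/h$ with
$\Rea\kappa>0$. By \eqref{eq:scales}, $\arg c$ is small, so $\Rea\kappa\ge|\kappa|/2$. Also
$\sqrt d\,R\le|\kappa|\le2R$ and $\alpha\le|\kappa|/8$. Put
$\|v\|_*\coloneqq\|e^{-|\kappa|\ty/4}v\|$ and $B\coloneqq|a|+R|b|$. Write \eqref{eq:pair} as
\[
-ih(\zeta''-\kappa^2\zeta)=U\zeta+\theta+if/\alpha .
\]
Extended by zero, $\zeta$ lies in $H^2(\mathbb R)$. After conjugation by the weight, the
symbol of the left side has modulus at least $\frac3{16}h|\kappa|^2\ge d/8$. Since
$0\le U\le2\ty$, we have $\|U\zeta\|_*\le\frac d{16}\|\zeta\|_*+e^{-R/C}$. Therefore
$\|\zeta\|_*\le C(\|\theta\|_*+e^{-10X})$. On the other hand,
\[
\theta=-b\cosh\alpha\ty+a\,\frac{\sinh\alpha\ty}\alpha
+2\int_{-1}^y\frac{\sinh\alpha(y-y')}\alpha\,\zeta(y')\dd y',
\]
so $\|\theta\|_*\le CR^{-3/2}B+CR^{-2}\|\zeta\|_*$ by Young's inequality. With Lemma
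\ref{lem:two}, these give $\|\zeta\|_*\le CR^{-3/2}B$. At $s=-\kappa$ we have $Q=1$, and
\eqref{eq:W} reads
\[
a-\kappa b+e^{-\kappa}\varrho(-\kappa)
=-\int\big((\kappa^2-\alpha^2)U+2\big)\zeta e^{-\kappa\ty}\dd y .
\]
The right side is at most $CR^{1/2}\|\zeta\|_*\le CB/R$ in modulus. Hence $R|b|\le C|a|$,
and for large $M$
\begin{equation}\label{eq:ab}
\alpha|b|\le|a|/4,\qquad|a|\ge\tfrac12e^{-6\mu}.
\end{equation}

\emph{Step 2: the solutions regular at $\pm\alpha$.} Consider $v''=(Q+V)v$ on the simply
connected domain $\mathbb C\setminus\{s\in\mathbb R:|s|\ge\alpha\}$. If $v$ is a solution,
so is $\check v(s)\coloneqq v(-s)$. The Wronskian $[v,W]\coloneqq vW'-v'W$ satisfies
$[v,W]'=vG$. Define two linear functionals on solutions by
\[
\Lambda_\pm v\coloneqq[v,W](X\pm i0).
\]
By \eqref{eq:scales}, $|Q|\le1-d/2$ for $|s|\le2Y$. So in this disk, at distance at least
$1$ from $\pm\alpha$, the norm $(|v|^2+|v'|^2)^{1/2}$ grows along any path at an exponential
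rate at most
\begin{equation}\label{eq:rate}
\tfrac12(1+|Q+V|)\le1-d/8 .
\end{equation}
Let $r$ be the solution analytic at $\alpha$ with $r(\alpha)=0$ and $r'(\alpha)=1$. Its
Volterra equation gives $|r|\le C|s-\alpha|$ and $|r'|\le C$ for $|s-\alpha|\le1$. Integrate
$[r,W]'$ along $\alpha\to\alpha\pm i\to X\pm i\to X$, and $[\check r,W]'$ along
$-\alpha\to-\alpha\pm i\to X\pm i\to X$. The initial values are $-W(\alpha)$ and
$W(-\alpha)$. By \eqref{eq:err}--\eqref{eq:pf} and \eqref{eq:rate},
\[
\Lambda_\pm r=\tfrac12e^{-\alpha}\big(p(\alpha)+O(|a|/\alpha)\big),\qquad
\Lambda_\pm\check r=-\tfrac12e^{\alpha}\big(p(-\alpha)+O(|a|/\alpha)\big).
\]
In view of \eqref{eq:ab} and $\alpha\ge M$,
\begin{equation}\label{eq:Lr}
|\Lambda_\pm r|\le e^{-\alpha}|a|,\qquad|\Lambda_\pm\check r|\ge\tfrac14e^\alpha|a| .
\end{equation}

\emph{Step 3: a solution that decays upward.} Let $u$ be a solution with $u(iY)=0$ and
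$|u(0)|^2+|u'(0)|^2=1$, and put $w(\eta)\coloneqq u(i\eta)$. As $V$ is real on the imaginary
axis,
\[
J(\eta)\coloneqq-\Ima(w'\bar w)(\eta)=\int_\eta^Y(\Ima c+ht^2)\,|w(t)|^2\dd t .
\]
By \eqref{eq:rate}, $|w|^2+|w'|^2\le e^{4\mu}$ on $[0,2\mu]$, so $J(2\mu)\le e^{4\mu}$. The
weight $\Ima c+ht^2$ is at least $3h\mu^2$ for $t\ge2\mu$, and at least $1/C$ for
$t\ge Y/2$. On a unit interval, $|w|^2+|w'|^2$ is bounded by $C$ times the integral of
$|w|^2$. It follows that $|w|+|w'|\le e^{3\mu}$ on $[0,Y]$. It also follows that
$J(\eta)\le C(J(\eta)-J(\eta+1))$ on $[Y/2,Y-1]$. So $J$ decays geometrically there, and
$|w'(Y)|\le e^{3\mu-R/C}$.

By \eqref{eq:rate}, these bounds pass to $\pm X+i\eta$, $0<\eta\le Y$, with a factor
$Ce^{(1-d/8)X}$. For $\eta<1$, travel at height $1$ and then descend. Integrate $[u,W]'$ from
$X$ to $X+iY$, and $[\check u,W]'$ from $X$ to $X-iY$. Since $|W|+|W'|\le Ce^X$ on this
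line,
\begin{equation}\label{eq:Lu}
|\Lambda_+u|+|\Lambda_-\check u|
\le Ce^{3\mu}\big(e^{2X-R/C}+R\,e^{-dX/8}|a|+R\,e^{-7X}\big)\le e^{-3\mu}|a|,
\end{equation}
provided $K\ge60/d$.

\emph{Step 4: reflection.} Complete $u$ to a basis $u,v$ of solutions with orthonormal
Cauchy data at $0$. Write $r=k_1u+l_1v$ and $\check r=k_2u+l_2v$. By \eqref{eq:rate},
$|k_1|,|k_2|\le Ce^\alpha$. Reflection gives $\check r=k_1\check u+l_1\check v$ and
$r=k_2\check u+l_2\check v$. Hence
\[
\Lambda_+(r-k_1u)\,\Lambda_-(r-k_2\check u)
=l_1l_2\,\Lambda_+v\,\Lambda_-\check v
=\Lambda_+(\check r-k_2u)\,\Lambda_-(\check r-k_1\check u).
\]
By \eqref{eq:Lr}, \eqref{eq:Lu} and $\alpha\le\mu$, the left side has modulus at most
$4e^{-2\alpha}|a|^2$. The right side has modulus at least
$(\frac14e^\alpha-e^{-\alpha})^2|a|^2$. This is a contradiction, since $a\ne0$ and
$\alpha\ge M$.
\end{proof}

\subsection{Phase speeds near zero}\label{sec:wall}

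Now let $|c|\le d$. A critical layer may touch the lower wall, and the margin in
\eqref{eq:rate} is lost. Instead $|Q-1|\le2d$ on $|s|\le2Y$, which lets us reduce
\eqref{eq:W} to first order. On this disk define
\[
g\coloneqq e^sW,\qquad\phi(s)\coloneqq\int_0^s\big(1-\sqrt Q\big),\qquad\text{so that}\quad
\phi'=\frac{c-ihs^2}{1+\sqrt Q}.
\]
The function $\phi$ is odd, $|\phi''|\le C/R$, and $|\phi(s)-\phi'(0)s|\le Ch|s|^3$. At
$s=x+i\eta$,
\begin{equation}\label{eq:vert}
\partial_\eta\Rea\phi=\frac{\Ima Q}{2\Rea\sqrt Q},\qquad\Ima Q\le h(\mu^2+x^2-\eta^2).
\end{equation}
Let $\rho$ be the least number with $\rho\ge2\alpha$ and $|c|\rho+h\rho^3\ge1$. Since
$h\mu^3\ge1$, we have $\rho\le2\mu$. Put
\[
B\coloneqq|a|+\rho|b|\ge e^{-6\mu},\qquad
\Sigma\coloneqq\{s:\ \rho\le|s|\le Y/2,\ \Rea s\le X/2\}.
\]

\begin{lemma}[Reduction to first order]\label{lem:first}
On $\Sigma$,
\[
|g'-\phi'g|\le C\big(|s|^{-2}+R^{-1}\big)|g|+\frac{CB}{\rho|s|}.
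\]
\end{lemma}

\begin{proof}
Solve the Riccati equation
\[
\chi'=(2\sqrt Q-\chi)\chi+V-\phi'',\qquad\chi(2Y)=0,
\]
along the segments from $2Y$ to $X+i\eta$, $|\eta|\le Y$. For $s\in\Sigma$, continue it along
$X+i\eta\to\Rea s+i\eta\to s$, where $\eta=\Ima s$ if $|\Ima s|\ge1$ and $\eta=1$ otherwise.
These paths keep a distance at least $1$ from $\pm\alpha$. While $|\chi|\le1/20$, the
coefficient $2\sqrt Q-\chi$ damps at a rate at least $1$ along them, except on the last
piece, whose length is at most $2$. So at each point
\[
|\chi|\le C\int e^{-l}\big(|V|+R^{-1}\big)\dd l,
\]
where $l$ is arclength measured backward. By \eqref{eq:pf} this is at most $C/\alpha$. Hence
$\chi$ exists along all the paths, and it is analytic on the triangle swept by the initial
segments. If $|s|\ge2\alpha$, then $|V|\le C|s|^{-2}$ for $l\le|s|/4$. Splitting the integral
there gives
\begin{equation}\label{eq:chi}
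|\chi(s)|\le C\big(|s|^{-2}+R^{-1}\big).
\end{equation}

The function $\varphi\coloneqq\phi'+\chi$ satisfies $\varphi'+(1-\varphi)^2=Q+V$. By
\eqref{eq:W}, $Z\coloneqq g'-\varphi g$ therefore solves
\begin{equation}\label{eq:Z}
Z'=(2-\varphi)Z+e^sG .
\end{equation}
Integrate this down the line $\Rea s=X$ from $X+iY$, where $|Z|\le Ce^{2X}$. By
\eqref{eq:chi}, the propagator from a point $s'$ of the line to a lower point $s$ has modulus
at most $Ce^{\Rea(\phi(s')-\phi(s))}$. By \eqref{eq:vert}, this exponent is at most
$ChX^3\le CK^3\mu/M\le\mu$. It is at most $\mu-R/C$ when $s'=X+iY$ and $|\Ima s|\le Y/2$.
Thus
\[
|Z(X+i\eta)|\le Ce^\mu\big(e^{2X-R/C}+RB+R\,e^{-7X}\big)\le e^{2\mu}B\qquad(|\eta|\le Y/2).
\]
Now follow the path from $X+i\eta$ to $s\in\Sigma$. Equation \eqref{eq:Z} damps as the
equation for $\chi$ did, so
\[
|Z(s)|\le Ce^{2\mu-X/2}B+C\int e^{-l}|e^{s'}G(s')|\dd l .
\]
Here $|e^{s'}G(s')|\le CB/(\rho|s|)$ for $l\le|s|/4$, and $|e^{s'}G(s')|\le CB$ on the whole
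path. Hence $|Z(s)|\le CB/(\rho|s|)$. With \eqref{eq:chi}, this is the claim.
\end{proof}

\begin{lemma}[Paths of ascent]\label{lem:path}
Every $s_0$ with $|s_0|=\rho$ is joined to a point $s_\infty$ by a path
$\Gamma\subset\Sigma$, made of at most five pieces, each a segment or an arc centered at $0$,
such that
\[
\Rea\big(\phi(s_\infty)-\phi(s_0)\big)\ge R/C,\qquad
\int_\Gamma e^{\Rea(\phi(s_0)-\phi(s))}\frac{|\mathrm ds|}{|s|}\le C\rho^{3/4}.
\]
\end{lemma}

\begin{proof}
All paths stop on $|s|=Y/2$. We use three observations.

First, a factor $e^{Ch\rho^3}$ is $O(\rho^{3/4})$. Indeed, if $h\rho^3>8$, then
$\rho=2\alpha$ and $1<\nu\alpha^2\le\gamma$. So $h\rho^3\le8\gamma$ and $\rho\ge\nu^{-1/2}$,
and \eqref{eq:standing} applies.

Second, call a direction $e^{i\tau}$ \emph{good} if $|\arg(ce^{i\tau})|\le\pi/2-1/20$. Then
$\Rea(\phi'(0)e^{i\tau})\ge|\phi'(0)|/25$. Go from $s_0$ along the shorter arc to the point of
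$|s|=\rho$ that maximizes $\Rea(\phi'(0)s)$, then radially to $|s|=25\rho$, then along the
shorter arc to $25\rho e^{i\tau}$. On this \emph{connection}, $\Rea(\phi'(0)s)$ never falls
below its initial value, so $\Rea(\phi(s_0)-\phi(s))\le Ch\rho^3$.

Third, call a piece \emph{ascending} if $\Rea\phi$ increases along it at a rate at least
$(h|s|^2+|s|^{-1})/C$. A rate $(|c|+h|s|^2)/C$ suffices, by the choice of $\rho$. Consecutive
ascending pieces starting at $s_1$ contribute at most $Ce^{\Rea(\phi(s_0)-\phi(s_1))}$ to the
integral. They raise $\Rea\phi$ by at least $R/C$ between $|s|=Y/4$ and $|s|=Y/2$.

Write $c=|c|e^{i(\vartheta-\pi/6)}$ with $|\vartheta|\le\pi$. The zeros of $\phi'$ are
$\pm s_*$, where $s_*\coloneqq\sqrt{|c|/h}\,e^{i(2\pi/3+\vartheta/2)}$.

\emph{Case 1: $|s_*|\le50\rho$.} Here $|\phi|\le Ch\rho^3$ on $|s|\le100\rho$. Go along
$|s|=\rho$ to $-i\rho$, then straight down. Below $-100i\rho$ we have $|c|\le h|s|^2/4$, and
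the path is ascending.

\emph{Case 2: $|s_*|>50\rho$ and $|\vartheta|\ge1/10$.} Take $\tau=2\pi/3+1/20$ if
$\vartheta<0$, and $\tau=-\pi/3-1/20$ if $\vartheta>0$. Both $ce^{i\tau}$ and $-ie^{3i\tau}$
have argument at most $\pi/2-1/20$ in modulus. So the direction is good and its ray is
ascending. Follow the connection and then the ray. If $\vartheta>0$, leave the ray at
$|s|=50\mu$ and go straight down, in order to stay in $\Sigma$. On that piece $x\ge\mu$ and
$\eta^2\ge3x^2$, so it is ascending by \eqref{eq:vert} and $h\mu^3\ge1$.

\emph{Case 3: $|s_*|>50\rho$ and $|\vartheta|<1/10$.} Now $|c|\le-3\Ima c\le3h\mu^2$, so
$|s_*|\le2\mu$. With $s=s_*t$,
\[
\phi'\dd s=\frac{cs_*}{1+\sqrt Q}\,(1-t^2)\dd t,\qquad\arg(-ics_*)=\frac{3\vartheta}2 .
\]
So the direction of $-is_*$ is good and its ray is ascending. Follow the connection and this
ray as far as $-is_*$. Since $\phi$ is odd, we can choose a sign with
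$\Rea\phi(\pm s_*)\ge0$. Continue through that saddle on the half-line
\[
t=\pm1+(i\pm1)\sigma,\qquad\sigma\ge-1 .
\]
Along it $\Rea s$ decreases and $|t|\ge1/\sqrt2$, so the path stays in $\Sigma$. Moreover
$(1-t^2)\dd t=-2i\sigma(1\pm t)\dd\sigma$, where $|\arg(1\pm t)|\le\pi/4$ and
$|1\pm t|\ge(1+|\sigma|)/C$. Hence
\[
\Rea\phi\ge|cs_*|\,(\sigma^2+|\sigma|^3)/C .
\]
As $|cs_*|=h|s_*|^3$, this is at least $R/C$ at the endpoint. The definition of $\rho$ and
the bound $|c|\le3\gamma/\alpha$ give $|\phi(s_0)|\le C\gamma$. Since $|c|\ge h\rho^2$, we
also have $|c|\rho\ge1/2$, so $|cs_*|=|c|^{3/2}R\ge R/(2\rho)^{3/2}$. The half-line
therefore contributes at most
\[
Ce^{C\gamma}|cs_*|^{-1/2}\le Ce^{C\gamma}R^{-1/2}\rho^{3/4}\le\rho^{3/4},
\]
by $R\ge\nu^{-1/2}$ and \eqref{eq:standing}.
\end{proof}

\begin{lemma}\label{lem:wall}
The case $|c|\le d$ is impossible.
\end{lemma}

\begin{proof}
On a path of Lemma \ref{lem:path}, $\int_\Gamma(|s|^{-2}+R^{-1})|\mathrm ds|\le C$ and
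$|g(s_\infty)|\le Ce^X$. Apply Gronwall's inequality to $e^{-\phi}g$, backward along
$\Gamma$, using Lemma \ref{lem:first}. For every $|s_0|=\rho$ we get
\[
|g(s_0)|\le C\big(e^{X-R/C}+B\rho^{-1/4}\big)\le CB\rho^{-1/4}.
\]
By \eqref{eq:err} and the maximum principle, the entire function $2g+e^s\varrho$ obeys the
same bound on $|s|\le\rho$. By \eqref{eq:interp} it equals $-(a\pm\alpha b)$ at $\pm\alpha$.
Since $\alpha\le\rho/2$, Cauchy's estimate gives $B=|a|+\rho|b|\le CB\rho^{-1/4}$. This is
false for large $M$, because $B>0$ and $\rho\ge2M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hautus}}

Fix $K$ and $M$ as required above. For $\alpha\ge M\gamma$, Lemmas \ref{lem:int} and
\ref{lem:wall} rule out $\epsilon\le e^{-10K\mu}$, which proves \eqref{eq:goal}. All other
cases were settled in Section \ref{sec:long}.\qed

\section{Feedback design and closed-loop overshoot}\label{sec:design}

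\subsection{Cost of the decay rate}

Let $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ denote singular values. The next lemma says that,
apart from sixteen directions, the resolvent is of moderate size on average.

\begin{lemma}[Singular values of the resolvent]\label{lem:sv}
If $\lambda\notin\sigma(A)$, then for all $n\ge1$
\[
\prod_{j=1}^{n}\Big(1+\gamma\,s_{j+16}\big((\lambda-A)^{-1}\big)\Big)\le C^{\,n+\mu}.
\]
\end{lemma}

We use Carleson's corona theorem \cite{Carleson} in the form given by Rosenblum
\cite{Rosenblum}. \emph{If $f_1,f_2,\dots$ are analytic in a half-plane and
$0<\delta^2\le\sum|f_j|^2\le1$ there, then there are analytic $g_j$ with $\sum f_jg_j=1$ and
$(\sum|g_j|^2)^{1/2}\le C\delta^{-4}$.} The constant does not depend on the number of
functions.

\begin{proposition}[Cost]\label{prop:cost}
For each $z_0\in\cH\times\mathbb C^2$ there is an input $v$ such that the solution of
$\dot z=\cA z+\cB v$, $z(0)=z_0$, satisfies
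\[
\int_0^\infty e^{2\gamma t}\big(\|z\|^2+|v|^2\big)\dd t\le e^{C\mu}\|z_0\|^2 .
\]
\end{proposition}

\begin{proof}
The factor $\mu^{-4}$ in $\ell_\beta$ gives $\|\ell_\beta\|_\alpha\le|\beta|$ and
$\|D\|,\|E\|\le1$. With $\mathcal S\coloneqq S\oplus0$,
\begin{equation}\label{eq:diss}
\Rea\ipL{\cA z}z\le\ipL{\mathcal Sz}z+2\|z\|^2 .
\end{equation}

\emph{Step 1: the Hautus test for $(\cA,\cB)$.} Let $w=(\bar\zeta,\bar k)$ with
$\zeta\in\mathcal D$ and $k\in\mathbb C^2$. Then $(\lambda-\cA)^*w$ and $\cB^*w$ are the
conjugates of $(f,\lambda k-E^t\zeta)$ and $k-D^t\zeta$, the transposes being taken in the
bilinear energy pairing. Integration by parts and \eqref{eq:xi} give
\[
\beta\cdot(\lambda D^t-E^t)\zeta=\int\zeta\,(\cL-\lambda\Lap)\ell_\beta
=\mu^{-4}\big(\beta_2\xi(1)-\beta_1\xi'(1)\big)-\int f\Lap\ell_\beta .
\]
Also $(\lambda D^t-E^t)\zeta=(\lambda k-E^t\zeta)-\lambda(k-D^t\zeta)$ and
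$|k|\le|\cB^*w|+\|\zeta\|_\alpha$. So Theorem \ref{thm:hautus} yields
\begin{equation}\label{eq:H}
\|w\|\le e^{C\mu}\big(\|(\lambda-\cA)^*w\|+|\cB^*w|\big).
\end{equation}

\emph{Step 2: reduction to a matrix.} Let $P$ be the spectral projection of $\mathcal S$ for
$[-4\gamma,0]$. Its rank $n$ is at most $C\mu$ by \eqref{eq:stokes}. By \eqref{eq:diss},
$\|e^{t(\cA-4\gamma P)}\|\le e^{-2\gamma t}$. Hence on the half-plane $\Rea\lambda>-\gamma$
the resolvent $\cR(\lambda)\coloneqq(\lambda-\cA+4\gamma P)^{-1}$ has norm at most
$1/\gamma$, and $\cR z_0$ has Hardy $H^2$ norm at most $C\|z_0\|$. Consider the analytic
$n\times(n+2)$ matrix
\[
\mathsf T\coloneqq\big[\,\mathsf T_0,\ -P\cR\cB\,\big],\qquad
\mathsf T_0\coloneqq I-4\gamma P\cR P\ \text{ on }\operatorname{ran}P,\qquad\|\mathsf T\|\le7 .
\]
For $q\in\operatorname{ran}P$ and $w=\cR^*q$ we have
$\mathsf T^*q=((\lambda-\cA)^*w,-\cB^*w)$ and $q=(\lambda-\cA)^*w+4\gamma Pw$. By
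\eqref{eq:H}, each of the $n$ singular values of $\mathsf T$ is at least $e^{-C\mu}$.

Off the discrete spectrum of $\cA$, $\mathsf T_0^{-1}=I+4\gamma P(\lambda-\cA)^{-1}P$, and
$(\lambda-\cA)^{-1}$ differs from $(\lambda-A)^{-1}\oplus0$ by an operator of rank two. By
Lemma \ref{lem:sv}, the product of all but the $18$ smallest singular values of
$\mathsf T_0$ is at least $e^{-C\mu}$. The same holds for $\mathsf T$, since
$\mathsf T\mathsf T^*\ge\mathsf T_0\mathsf T_0^*$. Combining the two bounds, and using
continuity and the Cauchy--Binet formula, we obtain on the whole half-plane
\[
e^{-C\mu}\le\det\mathsf T\mathsf T^*=\sum_J|\det\mathsf T_J|^2\le49^n,
\]
where $\mathsf T_J$ runs over the $n\times n$ submatrices.

\emph{Step 3: the input.} The corona theorem gives analytic $g_J$ with $|g_J|\le e^{C\mu}$
and $\sum g_J\det\mathsf T_J=1$. Let $\iota_J$ be the inclusion of the coordinates $J$. Then
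$\mathsf U\coloneqq\sum g_J\iota_J\operatorname{adj}\mathsf T_J$ is an analytic right inverse
of $\mathsf T$ of norm at most $e^{C\mu}$. Put
\[
(q,\hat v)\coloneqq\mathsf UP\cR z_0,\qquad\hat z\coloneqq\cR(z_0+4\gamma q+\cB\hat v).
\]
The equation $\mathsf T(q,\hat v)=P\cR z_0$ says that $P\hat z=q$. Hence
$(\lambda-\cA)\hat z=z_0+\cB\hat v$. Both $\hat z$ and $\hat v$ have $H^2$ norm at most
$e^{C\mu}\|z_0\|$, and the Paley--Wiener theorem completes the proof.
\end{proof}

\subsection{Static law and proof of Theorem \ref{thm:least}(i)}\label{sec:static}

Let $0<\alpha<\mu$. For a semigroup generator and a bounded input operator, finiteness of the
quadratic cost from every initial state implies that the least cost is
$\ipL{\cP z_0}{z_0}$, with $\cP$ the least nonnegative solution of the Riccati equation
\cite[Section~6.2]{CZ}. Applied to $(\cA+\gamma,\cB)$, Proposition \ref{prop:cost} shows that
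\eqref{eq:ARE} is solvable and $I\le\cQ\le e^{C\mu}I$.

We remove the integrators as one chooses a sliding surface from a Lyapunov function. Let
$\mathcal Z\coloneqq\ker\cB^*\cQ$, and let $\Pi$ be the projection onto $\mathcal Z$ along
$\operatorname{ran}\cB$. It is orthogonal for the inner product $\ipL{\cQ\,\cdot}\cdot$. The
operator $\Pi\cA$ differs from $\cA$ by an $\cA$-bounded operator of finite rank, which has
relative bound zero. So $\Pi\cA$ generates an analytic semigroup, and this semigroup
preserves $\mathcal Z$. On $\mathcal Z$ we have $8\gamma\cB^*\cP z=-\cB^*z$. For $z$ in
$\mathcal Z$ and in the domain, \eqref{eq:ARE} and \eqref{eq:diss} therefore give
\[
2\Rea\ipL{(\Pi\cA+\gamma)z}{\cQ z}=2\Rea\ipL{(\cA+\gamma)z}{\cQ z}
\le\Big(2\gamma+4+\frac1{4\gamma}-8\gamma\Big)\|z\|^2\le0 .
\]
Thus the $\cQ$-norm of a trajectory in $\mathcal Z$ decays at least like $e^{-\gamma t}$.

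Write $z=(\psi-\ell_\beta,\beta)=(\mathbb P\psi,0)+\cB\beta$. Then $z\in\mathcal Z$ exactly
when $\mu^{-4}\beta=F[\psi]$, with $F$ as in \eqref{eq:law}, and in that case
$z=\Pi(\mathbb P\psi,0)$. So $z\mapsto\psi$ is an isomorphism of $\mathcal Z$ onto $\cX_F$,
and it matches the domains. It carries $\Pi\cA$ to $A_F$, because $\Pi\cA z=\cA z+\cB v$ for
some $v$. We have $F[\ell]=0$, and $\|F\|\le e^{C\mu}$ since $\cB^*\cQ\cB\ge I$. Finally,
\[
\|\psi(t)\|_\alpha\le2\|z(t)\|\le2\|\cQ\|^{1/2}e^{-\gamma t}\|\mathbb P\psi(0)\|_\alpha .
\]

For $\alpha\ge\mu$, \eqref{eq:N} and \eqref{eq:stokes} give
$\|e^{tA}\|\le e^{(1-\nu\alpha^2)t}\le e^{-\omega t}$. At $\alpha=0$, the Volterra
transformation onto $w_t=\nu w_{yy}-\gamma w$ with Dirichlet conditions has kernel
$-\mu^2\eta\,I_1(\varsigma)/\varsigma$, where $\varsigma=\mu(\ty^2-\eta^2)^{1/2}$ and
$0\le\eta\le\ty\le2$. Its inverse has the Bessel function $J_1$ in place of $I_1$
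\cite{SK04}. Both kernels are at most $C\mu^2e^{2\mu}$ in modulus. Parseval's identity
assembles the modal bounds, none of which depends on $L$.\qed

\section{Lower bounds on the overshoot}\label{sec:lower}

The following lemma shows that the band cannot be narrowed below the order
$\sqrt{\omega Re}$. The eigenvalue belongs to the classical family of center modes; for the
spectrum at a fixed wavenumber see \cite{Shk}.

\begin{lemma}[A slow center mode]\label{lem:center}
Fix $\omega>0$. As $\nu\to0$, uniformly for $\omega/4\le\nu\alpha^2\le\omega/2$, the plant
$A$ has an eigenvalue $\lambda=-i\alpha-\nu\alpha^2+o(1)$.
\end{lemma}

For $Re\ge Re_0(\omega,L)$ this range contains a wavenumber of the channel, and
$\Rea\lambda\ge-2\omega/3$.

\subsection{Real spectrum: proof of Theorem \ref{thm:real}}\label{sec:real}

The characteristic function of the plant has very different sizes at two conjugate points,
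because the flow moves in one direction. A real spectrum makes the two sizes equal. A
feedback of finite rank must supply the whole difference in a few directions.

\emph{Step 1: every Stokes mode is carried downstream.} The eigenfunctions of $S$ can be
taken even or odd. With $\sigma=\sigma_n$, they are multiples of
\[
\cos\sigma y-\cos\sigma\,\frac{\cosh\alpha y}{\cosh\alpha}\qquad\text{or}\qquad
\sin\sigma y-\sin\sigma\,\frac{\sinh\alpha y}{\sinh\alpha}.
\]
For such a function $e$, we have
$\|e\|_\alpha^2=\|\Lap e\|^2/(\sigma^2+\alpha^2)\ge(\sigma^2+\alpha^2)/2$, and
$e'^2+\alpha^2e^2\le C(\sigma^2+\alpha^2)$ pointwise. So the energy density of the normalized
eigenfunction $e_n$ has integral $1$ and is bounded by $C$. By \eqref{eq:N}, for large
$\alpha$,
\[
\ip{Ne_n}{e_n}=-i\alpha c_n,\qquad
c_n=\int U(e_n'^2+\alpha^2e_n^2)-\|e_n\|^2\ge\frac1C .
\]

\emph{Step 2: the determinant of the plant.} Fix an absolute $K_1\ge4$ with $K_1c_n\ge5$ for
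all $n$. Put
\[
\lambda_\pm\coloneqq\alpha(1\pm iK_1),\qquad N_\pm\coloneqq N(\lambda_\pm-S)^{-1},\qquad
H\coloneqq\alpha^2\sum_n|\lambda_+-\lambda_n|^{-2}.
\]
Since $\nu\alpha\le1$, \eqref{eq:stokes} gives $|\lambda_n|\le C\alpha$ for
$n\le\sqrt{\alpha/\nu}$. Hence $H\ge\sqrt{\alpha/\nu}/C$. The operators $N_\pm$ are of trace
class, with $\|N_\pm\|\le1/2$ and $\|N_\pm\|_{HS}^2\le4H$. The series for the logarithm gives
\[
\big|\log|\det(I-N_\pm)|+\Rea\tr N_\pm\big|\le4H,\qquad
-\Rea\tr N_\pm=\pm\alpha^2\sum_n\frac{K_1c_n}{|\lambda_+-\lambda_n|^2}.
\]
Therefore $\pm\log|\det(I-N_\pm)|\ge H$. The operator
\[
\cT_0\coloneqq(\lambda_--A)(\lambda_+-A)^{-1}
=(I-N_-)(\lambda_--S)(\lambda_+-S)^{-1}(I-N_+)^{-1}
\]
is the identity plus a trace class operator. As the $\lambda_n$ are real,
$|\det\cT_0|\le e^{-2H}$.

\emph{Step 3: comparison with the closed loop.} Suppose $\|e^{tA_F}\|\le\cC$ for all
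$t\ge0$. Then $\cT_F\coloneqq(\lambda_--A_F)(\lambda_+-A_F)^{-1}$ has norm at most
$1+2K_1\cC$. Also $\|\cT_0^{-1}\|\le C$, since $\|(\lambda_--A)^{-1}\|\le1/(\alpha-1)$. Extend
$\cT_0$ and $\cT_F$ to $\cX$ by the identity on the orthogonal complements of $\cH$ and
$\cX_F$.

The subspace $\cH\cap\cX_F$ has codimension at most two. For $f$ in it,
$(\lambda_+-A_F)^{-1}f-(\lambda_+-A)^{-1}f$ solves $\cL\psi=\lambda_+\Lap\psi$ with
$\psi(-1)=\psi'(-1)=0$, and so lies in a fixed two-dimensional space. Thus $\cT_F-\cT_0$ has
rank at most four. In particular $\cT_F-I$ is of trace class. Its Fredholm determinant is the
product of the eigenvalues of $\cT_F$ \cite[Chapter~IV]{GK}, which have modulus one because
$\sigma(A_F)$ is real. At most four eigenvalues of $\cT_F\cT_0^{-1}$ differ from $1$, so
\[
e^{2H}\le|\det(\cT_F\cT_0^{-1})|\le(C\,\cC)^4 .
\]
This proves (i).

For (ii), a wavenumber from Lemma \ref{lem:center} must be actuated, or else the overshoot is
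infinite. It satisfies $\alpha\ge\frac12\sqrt{\omega Re}$, and (i) applies. For (iii), apply
(i) at a wavenumber in $[Re/2,Re]$. There $A_F=T^{-1}(S-q)T$ has real spectrum, and
$\|e^{tA_F}\|\le\|T\|\|T^{-1}\|$.\qed

\subsection{Arbitrary controls: proof of Theorem \ref{thm:least}(ii) and (iii)}

(ii) This is a statement about the heat equation. Take
$u_0=\sin\big(\ty\sqrt{\omega/(2\nu)}\big)$. If \eqref{eq:decay} holds, the Laplace transform
$\hat u$ of the mean mode is analytic for $\Rea\lambda>-\omega$. The function
$w_\lambda\coloneqq u_0-(\lambda+\omega/2)\hat u$ solves $\nu w''=\lambda w$ and vanishes at
$y=-1$. So it is a multiple of $\sinh(\ty\sqrt{\lambda/\nu})$, and
\[
\|w_\lambda\|_{L^2(-1,0)}\le Ce^{-|\Rea\sqrt{\lambda/\nu}|}\,\|w_\lambda\| .
\]
On the circle $|\lambda+\omega/2|=\omega/4$ we have $\|w_\lambda\|\le2\cC\|u_0\|$, and at its
center $w_\lambda=u_0$. The function $\log\|w_\lambda\|_{L^2(-1,0)}$ is subharmonic, so the
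mean value inequality gives $\log\cC\ge\sqrt{\omega/\nu}/C-C$. This proves (ii).

(iii) Take $\alpha$ and $\lambda$ from Lemma \ref{lem:center}, and let $A^t\zeta=\lambda\zeta$
with $\|\zeta\|_\alpha=1$. Then $m=-i\alpha y^2+O(\gamma)$. Let
$w=e^{\varepsilon\alpha\varpi(y)}$, where $\varpi$ is a fixed smooth function equal to $0$ for
$|y|\le1/4$ and to $1$ for $|y|\ge1/2$. For $v=w^2\zeta$,
\[
\Big|\ip{m\zeta}v-\int mw^2\cE\Big|\le C\int(\varepsilon|m|+1)w^2\cE,\qquad
|\Lap v-w^2\Lap\zeta|\le C\alpha w^2\cE^{1/2}.
\]
Take the real part minus the imaginary part of \eqref{eq:weak}. For a small absolute
$\varepsilon>0$ this gives
\[
\int w^2\big(\alpha y^2\cE+\nu|\Lap\zeta|^2\big)\le C\gamma\int w^2\cE .
\]
For large $Re$, the part of the right side over $|y|\ge1/4$ is absorbed, and the rest is at
most $C\gamma$. So the $H^2$ norm of $\zeta$ on $|y|\ge1/2$ is at most
$e^{-\varepsilon\alpha/2}$.

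Let $\zeta_1$ be $\zeta$ times a fixed cutoff in $C_c^\infty(-1,1)$ that equals $1$ on
$|y|\le1/2$. Then $(\cL^t-\lambda\Lap)\zeta_1$ is a commutator of order three applied to
$\zeta$. Let $\psi$ solve \eqref{eq:OS} with any values at the walls, and put
$j(t)\coloneqq\int\psi\,\Lap\zeta_1$. After one integration by parts,
\[
|\dot j-\lambda j|=\Big|\int\psi\,(\cL^t-\lambda\Lap)\zeta_1\Big|
\le e^{-\varepsilon\alpha/3}\|\psi\|_\alpha .
\]
Start from the real field with $\psi(0)=\bar\zeta$ at $\alpha$ and its conjugate at $-\alpha$,
so that $|j(0)|\ge1/2$. If \eqref{eq:decay} holds, then $e^{-\lambda t}j(t)\to0$, and
integration in $t$ gives $1/2\le C\,\cC\,e^{-\varepsilon\alpha/3}/\omega$. Since
$\alpha\ge\frac12\sqrt{\omega Re}$, (iii) follows.\qed

\section{Conclusions}

At a fixed rate and period, the logarithm of the overshoot in \cite[Theorem~1]{K26} is at
least of order $Re$. It can be lowered to order $Re^{1/2}$ with the same actuators and the
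same class of feedback, and no further. Changing the band alone leaves it at order $Re^{3/4}$
or above, so the Stokes target has to be given up. In exchange, the law \eqref{eq:law} comes
from a Riccati equation and has no explicit closed-loop spectrum.

The constants in the exponents are not sharp. The upper bound is proved for $1+\omega$ up to a
small multiple of $\log Re$, and it matches the lower bound in $\omega$ only when $\omega$ is
bounded below. We have not shown that a Stokes target attains the exponent $3/4$. Theorem
\ref{thm:real} is stated for static laws and does not cover the dynamic controller of
\cite{VK07}. All results concern the linearized two-dimensional flow, and the proof of Theorem
\ref{thm:hautus} uses that the profile is a parabola.

\appendix
\section{Proofs of the supporting lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Take $v=\zeta$ in \eqref{eq:weak}. Since $|m'|\le2\alpha$, the real part gives
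\begin{equation}\label{eq:en}
\nu\|\Lap\zeta\|^2+(\Rea\lambda-1)\|\zeta\|_\alpha^2\le\|f\|_\alpha\|\zeta\|_\alpha ,
\end{equation}
which proves the first claim. For the second, fix a smooth, odd, nondecreasing $\chi_0$ equal
to $1$ on $[1,\infty)$, and put $\chi\coloneqq\chi_0(\Ima m/(M_0\gamma))$. Uniformly in
$M_0\ge1$, we have $|\chi'|+|m\chi'|\le C\alpha$ and $|\chi''|\le C\alpha\mu$. Hence
$\|\chi\zeta\|_\alpha\le C\|\zeta\|_\alpha$, and
\begin{gather*}
\Big|\ip{m\zeta}{\chi\zeta}-\int m\chi\cE\Big|+2\alpha\|\zeta\|^2\le C\|\zeta\|_\alpha^2,\\
\nu\big|\Ima\ipL{\Lap\zeta}{\Lap(\chi\zeta)}\big|\le C\nu\mu\|\Lap\zeta\|\|\zeta\|_\alpha
\le C\big(\nu\|\Lap\zeta\|^2+\gamma\|\zeta\|_\alpha^2\big).
\end{gather*}
The imaginary part of \eqref{eq:weak} with $v=\chi\zeta$, together with \eqref{eq:en}, gives
\[
M_0\gamma\int_{[-1,1]\setminus\cI}\cE\le C\gamma\|\zeta\|_\alpha^2+C\|f\|_\alpha\|\zeta\|_\alpha .
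\]
Choose $M_0\ge2C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sv}]
The map $f\mapsto\zeta=(\lambda-A^t)^{-1}f$ has the same singular values as
$(\lambda-A)^{-1}$. By Lemma \ref{lem:loc} we may assume that $\Rea\lambda\le2\gamma$ and that
$\cI$ has positive length. It consists of at most two intervals, on which $|m|\le C\gamma$.
Differentiating \eqref{eq:sys} shows that
$\mathbf Z\coloneqq(\mathbf z',\alpha\mathbf z)\in\mathbb C^8$ solves
\[
\mu^{-1}\mathbf Z'-\mathsf M_1\mathbf Z=-\gamma^{-1}\mathcal Jf\quad\text{on }\cI,\qquad
|\mathsf M_1|\le C,\qquad\mathcal Jf\coloneqq(f'\mathbf e_2,\alpha f\mathbf e_2).
\]
Here $\mathcal J:\cH\to L^2(\cI)^8$ is a contraction, and $\cE\le|\mathbf Z|^2$. Let
$\mathcal V$ be the inverse of $\mu^{-1}\partial_y-\mathsf M_1$ with zero data at the left
endpoints of $\cI$. The vanishing of $\mathbf Z$ at those endpoints imposes at most $16$ linear
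conditions on $f$. Under them, Lemma \ref{lem:loc} gives
$\gamma\|\zeta\|_\alpha\le C(\|f\|_\alpha+\|\mathcal V\mathcal Jf\|)$. By the min--max
principle,
\begin{equation}\label{eq:sj}
\gamma\,s_{j+16}\big((\lambda-A)^{-1}\big)\le C\big(1+s_j(\mathcal V)\big).
\end{equation}
Let $\mathcal V_0$ be the inverse of $\mu^{-1}\partial_y+1$ with the same data. Its kernel is
$\mu e^{-\mu(y-y')}$ for $y'<y$ in the same interval, so $\|\mathcal V_0\|\le1$ and
$\|\mathcal V_0\|_{HS}^2\le C\mu$. We have $\mathcal V=(I-\mathcal K)^{-1}\mathcal V_0$, where
$\mathcal K\coloneqq\mathcal V_0(\mathsf M_1+1)$ is a Volterra operator with
$\|\mathcal K\|_{HS}^2\le C\mu$.

We now use the argument behind Carleman's resolvent inequality; see \cite{GK}. Let $\mathsf K$
be a matrix, and let $t_j>0$ be the singular values of $I-\mathsf K$. The regularized
determinant $\det_2(I-\mathsf K)=e^{\tr\mathsf K}\det(I-\mathsf K)$ satisfies
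\[
|{\det}_2(I-\mathsf K)|^2=e^{\|\mathsf K\|_{HS}^2}\prod_jt_j^2e^{1-t_j^2}.
\]
Each factor in the product is at most $\min\{1,et_j^2\}$. So for every $k$,
\[
|{\det}_2(I-\mathsf K)|^2\prod_{j\le k}s_j\big((I-\mathsf K)^{-1}\big)^2
\le e^{k+\|\mathsf K\|_{HS}^2}.
\]
This passes to $\mathcal K$ by approximation in the Hilbert--Schmidt norm. A Volterra operator
has no nonzero eigenvalue, so $\det_2(I-\mathcal K)=1$. Hence
$\prod_{j\le k}s_j(\mathcal V)\le C^{k+\mu}$ for every $k$. Therefore
\[
\prod_{j\le n}\big(1+s_j(\mathcal V)\big)\le2^n\max_{0\le k\le n}\prod_{j\le k}s_j(\mathcal V)
\le C^{n+\mu},
\]
and \eqref{eq:sj} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:center}]
Take any sequence with $\nu\to0$ and $\alpha$ in the stated range. Put
$\delta\coloneqq(\nu/\alpha)^{1/4}$ and $y=\delta\eta$. Then $\delta\to0$,
$\alpha\delta\to\infty$ and $\nu\alpha\to0$. Let $\mathcal W$ be the space of pairs
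$\bu=(u_1,u_2)$ on $\mathbb R$ with norm $(\|\bu'\|^2+\|\eta\bu\|^2)^{1/2}$. It embeds
compactly in $L^2(\mathbb R)^2$. The no-slip velocity fields, extended by zero, form the closed
subspace
\[
\mathcal W_\nu\coloneqq\{\bu\in\mathcal W:\ \bu=0\text{ for }|\eta|\ge1/\delta,\ \
u_1=iu_2'/(\alpha\delta)\}.
\]
By \eqref{eq:N}, $-i\alpha-\nu\alpha^2-\sqrt{\nu\alpha}\,\varsigma$ is an eigenvalue of $A$
exactly when $\varsigma$ is an eigenvalue, relative to the $L^2$ product, of the form
\[
\mathfrak a_\nu(\bu,\mathbf v)\coloneqq\int\Big(\bu'\cdot\bar{\mathbf v}'
-i\eta^2\bu\cdot\bar{\mathbf v}-\frac{2\eta}{\alpha\delta}u_2\bar v_1\Big)\dd\eta
\quad\text{on }\mathcal W_\nu .
\]
For small $\nu$, $\Rea(e^{i\pi/4}\mathfrak a_\nu(\bu,\bu))\ge\frac12\|\bu\|_{\mathcal W}^2$. So
the solution operators $T_\nu:L^2(\mathbb R)^2\to\mathcal W_\nu$ are uniformly bounded.

Let $\mathbf f_\nu\rightharpoonup\mathbf f$ in $L^2$. A weak limit point of
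$T_\nu\mathbf f_\nu$ in $\mathcal W$ has first component zero. Testing with
$(iv'/(\alpha\delta),v)$, $v\in C_c^\infty$, identifies it as
\[
T_\infty\mathbf f\coloneqq\big(0,(-\partial_\eta^2-i\eta^2)^{-1}f_2\big).
\]
By compactness of the embedding, $T_\nu\mathbf f_\nu\to T_\infty\mathbf f$ strongly in $L^2$.
Since $T_\infty$ is compact, $T_\nu\to T_\infty$ in operator norm on $L^2$. The function
$\exp(-e^{-i\pi/4}\eta^2/2)$ shows that $e^{i\pi/4}$ is an eigenvalue of $T_\infty$. Nonzero
eigenvalues of compact operators persist under norm convergence. So $\mathfrak a_\nu$ has
eigenvalues $\varsigma\to e^{-i\pi/4}$, and $\sqrt{\nu\alpha}\,\varsigma\to0$.
\end{proof}

\end{document}
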